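\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\arccosh}{arccosh}

\title{A balanced CJ-FEAST GSVDsolver: sharp degree conditions\\ and a worst-case optimal convergence rate\\ for positive definite block solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CJ-FEAST GSVDsolver of Jia and Zhang computes the generalized singular values of a regular pair $(A,B)$ in an interval $[a,b]\subset(0,\infty)$. It applies subspace iteration to a Chebyshev--Jackson (CJ) approximation, of degree $d$, to a spectral projector. Their theory bounds the projector error by $O(d^{-3}\Delta^{-4})$, where $\Delta$ is the angular gap at the interval ends, and makes the desired eigenvalues dominant once $d\gtrsim\Delta^{-4/3}$. We prove that the error is $O((d\Delta)^{-3})$ and that, for a fixed interval, $d\gtrsim\Delta^{-1/4}$ suffices for dominance. The first order is sharp, and so is the second unless $ab=1$. We then remove the degree condition. If $B$ is scaled by $\sqrt{ab}$, dominance holds for every $d\ge2$, every regular pair and all positive nonincreasing damping factors. Finally, we combine this scaling with a Chebyshev recurrence. Suppose that an enlarged interval $(a/\varrho,\varrho b)$ is known to contain at most $p$ generalized singular values, where $p\ge2$ is the block size. Then the worst-case subspace error of the recurrence is within a factor $\sqrt2$ of the best obtainable from the initial block by equally many block solves with positive definite combinations of $A^TA$ and $B^TB$, even adaptively chosen ones. All results assume exact arithmetic.
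\end{abstract}

\section{Introduction}

The generalized singular value decomposition (GSVD), due to Van Loan \cite{VL} and to Paige and Saunders \cite{PS}, diagonalizes two matrices with a common right factor. Let $A\in\mathbb R^{m_1\times n}$ and $B\in\mathbb R^{m_2\times n}$ form a \emph{regular} pair, which means that $H=A^TA+B^TB$ is positive definite. There is then a matrix $X=[x_1,\dots,x_n]$ with
\begin{equation}\label{gsvd}
X^TA^TAX=\diag(c_i^2),\qquad X^TB^TBX=\diag(s_i^2),\qquad c_i,s_i\ge0,\quad c_i^2+s_i^2=1.
\end{equation}
The generalized singular values are $\sigma_i=c_i/s_i\in[0,\infty]$. For $0<\sigma_i<\infty$, the left vectors are given by $Ax_i=c_iu_i$ and $Bx_i=s_iv_i$. We consider the computation of the $n_{gv}\ge1$ components with $\sigma_i\in[a,b]$, where $0<a<b<\infty$, and call them the \emph{desired} components.

The FEAST eigensolver \cite{Pol,TP} applies subspace iteration to a rational approximation of a spectral projector. Jia and Zhang replace this approximation by a Chebyshev--Jackson (CJ) series, first for the SVD \cite{JZsvd} and then for the GSVD \cite{JZ}. Their CJ-FEAST GSVDsolver needs only positive definite linear solves. Its theory rests on \cite[Theorem 3.1]{JZ}, which concerns the approximation $P$, of degree $d$, to the spectral projector $P_S$. Let $\Delta$ be the angular gap between the spectrum and the interval ends, and let $\kappa$ be the condition number of $[A^T,B^T]^T$. The theorem states that
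\begin{equation}\label{oldacc}
\|P_S-P\|\le\frac{\pi^6\kappa}{2(d+2)^3\Delta^4},
\end{equation}
and that the desired components correspond to the dominant eigenvalues of $P$ if
\begin{equation}\label{olddeg}
d+2>\sqrt[3]{2}\,\pi^2\Delta^{-4/3}.
\end{equation}
The convergence results \cite[Theorems 4.1 and 4.2]{JZ} build on this dominance. However, $\Delta$ is unknown and can be arbitrarily small, so \eqref{olddeg} does not justify any degree chosen from the interval alone.

Later analyses also depend on the gap. Jia and Liu \cite{JL} extend the CJ estimates to higher moments and retain the factor $\Delta^{-4}$. Xu, Ni, Li and Zhang \cite{XNLZ} treat Lanczos damping for Hermitian problems. They obtain an error bound of order $(d\Delta)^{-1}$ and a sufficient degree of order $\Delta^{-1}$. Shah, Urschel and West \cite{SUW} find the sharp error constant of the CJ kernel for Lipschitz functions, which excludes step functions. Exponentially accurate polynomial approximations away from a jump are well known \cite{EY,KS}, and Pieper et al.\ \cite{Pie} compare the efficiency of damping kernels numerically.

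In this paper we prove the following results, in exact arithmetic.
\begin{enumerate}
\item For the same matrix $P$, the bound \eqref{oldacc} improves to $140\kappa/((d+2)\Delta)^3$. Dominance holds as soon as $d+2\ge14\,\Delta^{-1/4}L^{-3/4}$, where $L$ depends only on the interval (Theorem~\ref{thm:cj}). The order $(d\Delta)^{-3}$ is sharp, and the exponent $1/4$ is sharp for every interval with $ab\ne1$ (Theorem~\ref{thm:sharp}).
\item If $B$ is scaled by $\sqrt{ab}$, dominance holds for every $d\ge2$ and every regular pair, whatever the gap (Theorem~\ref{thm:bal}). This is true for all positive nonincreasing damping factors.
\item Let $p\ge2$ be the block size, and suppose that $(a/\varrho,\varrho b)$ contains at most $p$ generalized singular values for a known $\varrho>1$. A Chebyshev recurrence for the scaled pair is then worst-case optimal up to a factor $\sqrt2$ in the subspace error (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The comparison class consists of all methods that expand the initial block by positive definite block solves, in the sense of \eqref{model}. As the angular margin $\delta$ of the enlarged interval tends to zero, the recurrence needs $O(\delta^{-1/2})$ block solves per digit. The convergence factor of \cite{JZ} can require order $\delta^{-1}$.
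\end{enumerate}

Several ingredients have precedents. Li et al.\ \cite{EVSL} balance a polynomial filter so that it takes equal values at the interval ends. Alvarruiz, Campos and Roman \cite{ACR} scale $B$ to accelerate joint bidiagonalization. Half of Lemma~\ref{lem:sub} is, apart from strictness, an inequality of Alzer and Koumandos \cite{AK}. Chebyshev acceleration of subspace iteration goes back to Rutishauser \cite{Rut}, and the quadratic folding of two intervals is classical; see \cite{dBR}. Murakami \cite{Mur} uses Chebyshev polynomials of positive definite resolvents at the lower end of a spectrum. A single repeated real pole is known to be optimal in other approximation problems \cite{Bor}. To our knowledge, the sharp degree condition, its removal by scaling, and the lower bound of Theorem~\ref{thm:lower} are new.

Section~\ref{sec:pre} introduces the scaled approximate spectral projectors. Section~\ref{sec:proj} studies their accuracy and eigenvalues and describes the balanced solver. Section~\ref{sec:conv} contains the convergence analysis, and Section~\ref{sec:end} concludes the paper.

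\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the 2-norm. A subscript $H$ refers to the inner product $y^THz$, in which the $x_i$ are orthonormal. The induced matrix norm is $\|M\|_H=\|X^{-1}MX\|$. Since $XX^T=H^{-1}$, we have $\|M\|\le\kappa\|M\|_H$.

For $\tau>0$, define
\begin{equation}\label{Stau}
S_\tau=(A^TA+\tau^2B^TB)^{-1}(A^TA-\tau^2B^TB).
\end{equation}
This matrix belongs to the parameterized family in \cite[Section 2.1]{JZ}, and the theorems there are stated for $\tau=1$. By \eqref{gsvd},
\[
S_\tau x_i=(\cos\theta_i)\,x_i,\qquad \theta_i=2\arctan(\tau/\sigma_i)\in[0,\pi].
\]
Every list of angles in $[0,\pi]$ is realized by a diagonal pair $A=\diag(c_i)$, $B=\diag(s_i)$, for which $H=X=I$. Put
\[
\alpha=2\arctan\frac\tau a,\qquad \beta=2\arctan\frac\tau b,\qquad \omega=\alpha-\beta,\qquad L=\min\{2\beta,\ \omega,\ 2\pi-2\alpha\}.
\]
Then $0<\beta<\alpha<\pi$ and $L\le\pi/2$, and $\sigma_i$ is desired if and only if $\theta_i\in[\beta,\alpha]$. The gap is
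\[
\Delta=\min\Bigl(\{L\}\cup\bigl\{|\theta_i-\alpha|,\,|\theta_i-\beta|:\ \theta_i\notin\{\alpha,\beta\}\bigr\}\Bigr).
\]
For $\tau=1$ it is the quantity $\Delta_{\min}$ of \cite{JZ}. We call the scaling \emph{balanced} if $\tau=\sqrt{ab}$, or equivalently $\alpha+\beta=\pi$.

Let $h$ be the even $2\pi$-periodic function that equals $1$ on $(\beta,\alpha)$, $\frac12$ at $\alpha$ and $\beta$, and $0$ elsewhere in $[0,\pi]$. Let $\sum_{j\ge0}\eta_j\cos j\theta$ be its Fourier series. The spectral projector of \cite{JZ} is $P_S=X\diag(h(\theta_i))X^{-1}$, which does not depend on $\tau$.

Given damping factors $\rho_0=1,\rho_1,\dots,\rho_d$, set $\rho_j=0$ for $j>d$ and
\[
P=\sum_{j=0}^d\rho_j\eta_jT_j(S_\tau),\qquad \Psi(\theta)=\sum_{j=0}^d\rho_j\eta_j\cos j\theta,
\]
where $T_j$ is the Chebyshev polynomial. Then $Px_i=\gamma_ix_i$ with $\gamma_i=\Psi(\theta_i)$, and $\|P_S-P\|_H=\max_i|h(\theta_i)-\gamma_i|$. In terms of the kernel $K(s)=\frac1{2\pi}\bigl(1+2\sum_{j=1}^d\rho_j\cos js\bigr)$,
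\begin{equation}\label{conv}
\Psi(\theta)=\int_{-\pi}^{\pi}h(\theta+s)K(s)\,ds=\int_\beta^\alpha\bigl(K(\theta-\phi)+K(\theta+\phi)\bigr)\,d\phi.
\end{equation}

We say that $P$ \emph{separates with levels} $0<\gamma_-\le\gamma_+$ if
\begin{equation}\label{sep}
\begin{cases}
\gamma_i>\gamma_+,&\sigma_i\in(a,b),\\
\gamma_-\le\gamma_i\le\gamma_+,&\sigma_i\in\{a,b\},\\
|\gamma_i|<\gamma_-,&\sigma_i\notin[a,b].
\end{cases}
\end{equation}
The desired $x_i$ then span the dominant eigenspace of $P$ of dimension $n_{gv}$. In \cite{JZ}, condition \eqref{olddeg} gives the levels $\frac14$ and $\frac34$.

Write $N=d+2$ and $\varphi=\pi/N$. The Jackson damping factors \cite[Section 1.1.2]{Riv} are
\[
\rho_j=\frac2N\sum_{l=1}^{N-1-j}\sin(l\varphi)\sin((l+j)\varphi).
\]
Summing a geometric series gives their kernel as
\begin{equation}\label{jack}
K(s)=\frac1{\pi N}\Biggl(\sum_{l=1}^{N-1}\sin(l\varphi)\cos\bigl((l-\tfrac N2)s\bigr)\Biggr)^2
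=\frac{\sin^2\varphi}{\pi N}\,\frac{\cos^2(Ns/2)}{(\cos\varphi-\cos s)^2}.
\end{equation}
In this case $0\le\Psi\le1$, and Bernstein's inequality for $\Psi-\frac12$ yields
\begin{equation}\label{bern}
|\Psi'(\theta)|\le d/2<N/2.
\end{equation}

The Jackson factors satisfy
\begin{equation}\label{mono}
1=\rho_0\ge\rho_1\ge\dots\ge\rho_d>0.
\end{equation}
To see this, consider any nonnegative sequence or function that is symmetric about a point and nonincreasing away from it. It is a superposition of indicators of concentric intervals, and the overlap of two such intervals does not increase as one is shifted further. Its autocorrelation is therefore nonincreasing for nonnegative lags. Condition \eqref{mono} also holds for the undamped series and for the Lanczos factors used in \cite{XNLZ}.

\section{A balanced CJ-FEAST GSVDsolver and its ingredients}\label{sec:proj}

\subsection{Accuracy and eigenvalues of the approximate spectral projector}

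We first bound the error on the two sides of a point separately.

\begin{lemma}\label{lem:tail}
Let $f$ be an even probability density on $\mathbb R$ with $\int f(s)\cos js\,ds=\rho_j$ for all $j\ge0$, and put $R(t)=\int_t^\infty f$. Then $0\le\Psi\le1$ and
\begin{equation}\label{twosides}
|h(\theta_i)-\gamma_i|\le
\begin{cases}
R(\Delta)+R(\max\{\Delta,L/2\}),&\theta_i\notin\{\alpha,\beta\},\\
R(L),&\theta_i\in\{\alpha,\beta\}.
\end{cases}
\end{equation}
In particular, $\|P_S-P\|_H\le2R(\Delta)$.
\end{lemma}

\begin{proof}
The functions $\Psi(\theta)$ and $\int h(\theta+s)f(s)\,ds$ are continuous and have the same Fourier coefficients. They therefore coincide, and $0\le\Psi\le1$.

Consecutive jumps of $h$ are at least $L$ apart. If $\theta_i$ is not a jump, the nearest jump is at distance at least $\Delta$, and the first jump on the other side is at distance at least $\max\{\Delta,L/2\}$. Since $h$ is constant between these two jumps, the first bound follows.

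At a jump, $h=1$ on an interval of length $L$ on one side and $h=0$ on such an interval on the other. Hence both $\Psi$ and $1-\Psi$ are at least $\frac12-R(L)$ there.
\end{proof}

For Jackson damping we take $f=K$ on $[-\pi,\pi]$ and $f=0$ elsewhere.

\begin{lemma}\label{lem:jack}
For Jackson damping with $d\ge2$,
\begin{align}
R(t)&\le\frac{70}{(Nt)^3},&&t>0,\label{J1}\\
\tfrac12-R(t)&\ge\frac{\min\{Nt,\pi\}}{4\pi},&&t>0,\label{J2}\\
\Psi(\beta-t)&\ge\frac1{2\pi(Nt)^3},&&4/N\le t\le L/2.\label{J3}
\end{align}
\end{lemma}

\begin{proof}
If $Nt\le5$, then \eqref{J1} follows from $R\le\frac12$. Let $5/N\le s\le\pi$. Then $|s+2k\pi|\ge5/N$ for all integers $k$, and the partial fraction expansion of the cotangent gives
\[
\frac{\sin\varphi}{\cos\varphi-\cos s}
=\sum_{k\in\mathbb Z}\frac{2\varphi}{(s+2k\pi)^2-\varphi^2}
\le\frac{2\varphi}{1-\pi^2/25}\cdot\frac1{4\sin^2(s/2)}
\le\frac{\pi^2\varphi}{2(1-\pi^2/25)s^2}.
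\]
By \eqref{jack},
\[
K(s)\le\frac{\pi^5}{4(1-\pi^2/25)^2N^3s^4}<\frac{210}{N^3s^4}.
\]
Integration proves \eqref{J1} for $Nt>5$.

Every term of the sum in \eqref{jack} is nonincreasing on $[0,\varphi]$, and the sum equals $N/2$ at $s=\varphi$. Thus $K\ge N/(4\pi)$ on $[0,\varphi]$, which gives \eqref{J2}.

Finally, let $4/N\le t\le L/2$. For $s\in[t,2t]$ we have $0<\cos\varphi-\cos s\le2t^2$, and $N\sin\varphi\ge2\sqrt2$ because $N\ge4$. By \eqref{conv} and \eqref{jack},
\[
\Psi(\beta-t)\ge\int_t^{2t}K(s)\,ds\ge\frac{2}{\pi N^3t^4}\int_t^{2t}\cos^2\frac{Ns}2\,ds
\ge\frac{2}{\pi N^3t^4}\Bigl(\frac t2-\frac1N\Bigr).
\]
Since $1/N\le t/4$, this proves \eqref{J3}.
\end{proof}

\begin{theorem}\label{thm:cj}
Let $(A,B)$ be regular, let $\tau>0$, and use Jackson damping with $d\ge2$. Then
\begin{equation}\label{newacc}
\|P_S-P\|_H\le\frac{140}{((d+2)\Delta)^3},\qquad \|P_S-P\|\le\frac{140\,\kappa}{((d+2)\Delta)^3}.
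\end{equation}
If $d+2\ge9/\Delta$, then $P$ separates with levels $\frac14$ and $\frac34$. If
\begin{equation}\label{newdeg}
d+2\ge14\,\Delta^{-1/4}L^{-3/4},
\end{equation}
then $P$ separates with levels $\gamma_\pm=\frac12\pm70/((d+2)L)^3$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:tail} and \eqref{J1} give \eqref{newacc}. The second assertion follows because $140/9^3<\frac14$.

Assume \eqref{newdeg}. Then $N^4\Delta L^3\ge14^4>4\pi\cdot630$. Since $\Delta\le L$, we also have $(NL)^3\ge14^3>4\cdot630$. Thus $\gamma_->0$, and \eqref{J2} shows that
\[
\tfrac12-R(\Delta)>\frac{630}{(NL)^3}.
\]
For $\theta_i\notin\{\alpha,\beta\}$, relations \eqref{twosides} and \eqref{J1} now give
\[
|h(\theta_i)-\gamma_i|\le R(\Delta)+R(L/2)<\frac12-\frac{630}{(NL)^3}+\frac{560}{(NL)^3}=\gamma_-=1-\gamma_+.
\]
For $\theta_i\in\{\alpha,\beta\}$ they give $|\gamma_i-\frac12|\le70/(NL)^3$. This proves \eqref{sep}.
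\end{proof}

\begin{remark}
Take $\tau=1$. Since $\Delta\le\pi/2$, the bound \eqref{newacc} is always smaller than \eqref{oldacc}, by a factor of more than $3.4/\Delta$. Also, \eqref{olddeg} implies $d+2\ge9/\Delta$. Under \eqref{newdeg} alone, $P$ need not be an accurate approximation to $P_S$.
\end{remark}

The next theorem shows that the orders in \eqref{newacc} and \eqref{newdeg} are sharp, the latter for every unbalanced scaling.

\begin{theorem}\label{thm:sharp}
Fix $a,b,\tau$, and use Jackson damping.
\begin{enumerate}
\item[(i)] For every $d\ge2$ and $t\in[4/N,L/2]$, there is a pair with $\kappa=1$ and $\Delta=t$ for which $\|P_S-P\|\ge1/(2\pi(N\Delta)^3)$.
\item[(ii)] Suppose that $\tau\ne\sqrt{ab}$. There is a constant $C>0$ such that, for every sufficiently large $d$, some regular pair has $\Delta=CN^{-4}$ and $\gamma_j>\gamma_i$ for an undesired $\sigma_j$ and a desired $\sigma_i$.
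\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take the diagonal pair with angles $\beta-t$ and $\beta+t$, and apply \eqref{J3}.

For (ii), the first term in the last integral of \eqref{conv} contributes equally at $\theta=\beta$ and $\theta=\alpha$. Hence
\[
\Psi(\beta)-\Psi(\alpha)=\int_0^\omega\bigl(K(\alpha+\beta-s)-K(\alpha+\beta+s)\bigr)\,ds.
\]
The arguments of $K$ lie in $[2\beta,2\alpha]\subset(0,2\pi)$. By \eqref{jack} and the Riemann--Lebesgue lemma, $N^3(\Psi(\beta)-\Psi(\alpha))$ tends to
\[
J=\frac\pi2\int_0^\omega\Bigl(\frac1{(1-\cos(\alpha+\beta-s))^2}-\frac1{(1-\cos(\alpha+\beta+s))^2}\Bigr)\,ds.
\]
The two cosines differ by $2\sin(\alpha+\beta)\sin s$. This has a constant nonzero sign on $(0,\omega)$ because $\alpha+\beta\ne\pi$. Therefore $J\ne0$.

Put $t=|J|/(2N^4)$. If $J>0$, take the diagonal pair with the undesired angle $\beta-t$ and the desired angle $\alpha-t$. If $J<0$, take $\alpha+t$ and $\beta+t$ instead. For large $N$ we have $\Delta=t$, and \eqref{bern} gives
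\[
\gamma_j-\gamma_i\ge|\Psi(\beta)-\Psi(\alpha)|-Nt=\bigl(\tfrac12+o(1)\bigr)|J|N^{-3}>0.\qedhere
\]
\end{proof}

\subsection{Separation for every degree}

The failure in Theorem~\ref{thm:sharp}(ii) comes from $\Psi(\alpha)\ne\Psi(\beta)$. Balancing makes these two values equal. Since $\Psi$ oscillates, we must still show that it crosses this level nowhere else. For this purpose define
\[
G_\ell(x)=\frac x2+\sum_{j=1}^\ell\frac{\sin jx}{j},\qquad \ell\ge0.
\]
The inequality $G_\ell(x+y)\le G_\ell(x)+G_\ell(y)$ for $x,y\in[0,\pi]$ appears in \cite{AK}. We need a strict two-sided form, which we prove directly.

\begin{lemma}\label{lem:sub}
If $\ell\ge1$, $x,y>0$ and $x+y<2\pi$, then
\begin{equation}\label{sub}
|G_\ell(x+y)-G_\ell(y)|<G_\ell(x).
\end{equation}
\end{lemma}

\begin{proof}
Write $G=G_\ell$, $\mu=\ell+\frac12$ and $t_0=\pi/(2\mu)\le\pi/3$. We have $G(2\pi-t)=\pi-G(t)$ and
\[
D(t):=G'(t)=\frac12+\sum_{j=1}^\ell\cos jt=\frac{\sin\mu t}{2\sin(t/2)}=D(2\pi-t).
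\]

\emph{Step 1: \eqref{sub} holds if $x\le t_0$ and $y+2x\le2\pi$.}
The cosine sum shows that $D$ is positive and strictly decreasing on $[0,t_0]$. For $t_0<s\le\pi$, we have $|D(s)|\le1/(2\sin(s/2))<D(t_0)$. Hence $|D(s)|<D(t)$ whenever $0<t\le t_0$ and $t<s<2\pi-t$. Take $s=y+t$ and integrate over $0<t<x$.

\emph{Step 2: we show that}
\begin{equation}\label{third}
G>\pi/3\ \text{ on }[t_0,2\pi],\qquad G<2\pi/3\ \text{ on }[0,2\pi-t_0].
\end{equation}
For $1\le k\le\ell$, let $a_k$ be the integral of $|D|$ over $[k\pi/\mu,\min\{(k+1)\pi/\mu,\pi\}]$. The sign of $D$ alternates on these intervals, and the $a_k$ decrease because $\sin(t/2)$ increases. Since $G(\pi)=\pi/2$, it follows that
\[
|G(t)-\pi/2|\le a_1,\qquad \pi/\mu\le t\le\pi.
\]
If $\ell=1$, then $a_1=\sqrt3/2-\pi/6<0.35$. If $\ell\ge2$, then
\[
a_1=\int_\pi^{2\pi}\frac{|\sin s|}{2\mu\sin(s/(2\mu))}\,ds
\]
decreases with $\mu$, and at $\ell=2$ it equals $\frac32\sin\frac{2\pi}5-\frac12\sin\frac\pi5-\frac\pi5<0.51$. In all cases $a_1<\pi/6$. Moreover, $G$ increases on $[0,\pi/\mu]$, and
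\[
G(t_0)\ge\int_0^{\pi/2}\frac{\sin s}s\,ds\ge\frac\pi2-\frac{\pi^3}{144}>\frac\pi3.
\]
Thus $G<2\pi/3$ on $[0,\pi]$ and $G>\pi/3$ on $[t_0,\pi]$. The identity $G(2\pi-t)=\pi-G(t)$ gives \eqref{third}.

\emph{Step 3.} Put $z=2\pi-x-y>0$. Then \eqref{sub} is equivalent to the two inequalities
\begin{equation}\label{pair}
G(x)+G(y)+G(z)>\pi,\qquad G(y)+G(z)-G(x)<\pi.
\end{equation}
Both are symmetric in $y$ and $z$. If $x\le t_0$, then $\max\{y,z\}\ge x$. We may therefore assume $z\ge x$, and Step 1 gives both inequalities.

Now let $x>t_0$. Then $y,z<2\pi-t_0$, and the second inequality follows from \eqref{third}. The first is symmetric in all three variables, so the previous case proves it if $y\le t_0$ or $z\le t_0$. Otherwise it too follows from \eqref{third}.
\end{proof}

\begin{theorem}\label{thm:bal}
Let $\tau=\sqrt{ab}$ and $d\ge2$, and let the damping factors satisfy \eqref{mono}. Define
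\[
\gamma_*=\frac1\pi\Biggl(\omega+\sum_{1\le j\le d/2}\rho_{2j}\frac{\sin2j\omega}{j}\Biggr).
\]
Then $\gamma_*>0$, and for every regular pair $(A,B)$,
\begin{equation}\label{balsep}
\gamma_i>\gamma_*\ \text{ if }\sigma_i\in(a,b),\qquad
\gamma_i=\gamma_*\ \text{ if }\sigma_i\in\{a,b\},\qquad
|\gamma_i|<\gamma_*\ \text{ if }\sigma_i\notin[a,b].
\end{equation}
\end{theorem}

\begin{proof}
Since $\alpha+\beta=\pi$, the substitution $\phi\mapsto\pi-\phi$ preserves $[\beta,\alpha]$. Applying it to the second term of \eqref{conv} gives
\begin{equation}\label{fold}
\Psi(\theta)=\int_\beta^\alpha\bigl(K(\theta-\phi)+K(\theta-\phi+\pi)\bigr)\,d\phi=\Phi(\theta-\beta)+\Phi(\alpha-\theta).
\end{equation}
Here $\Phi$ is the odd primitive of $K(t)+K(t+\pi)$. Summation by parts yields
\[
\Phi(t)=\frac1\pi\Biggl(t+\sum_{j\ge1}\rho_{2j}\frac{\sin2jt}{j}\Biggr)=\frac1\pi\sum_{\ell\ge0}(\rho_{2\ell}-\rho_{2\ell+2})\,G_\ell(2t).
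\]
The weights $\rho_{2\ell}-\rho_{2\ell+2}$ are nonnegative, and those with $\ell\ge1$ add up to $\rho_2>0$. For $\ell=0$, relation \eqref{sub} holds with equality. Lemma~\ref{lem:sub} therefore implies
\begin{equation}\label{Phisub}
|\Phi(u+v)-\Phi(v)|<\Phi(u),\qquad u,v>0,\quad u+v<\pi.
\end{equation}
In particular, $\Psi(\alpha)=\Psi(\beta)=\Phi(\omega)=\gamma_*>0$.

For $0<t<\omega$, relations \eqref{fold} and \eqref{Phisub} give
\[
\Psi(\beta+t)=\Phi(t)+\Phi(\omega-t)>\Phi(\omega).
\]
For $0<t\le\beta$ we have $\omega+t\le\alpha<\pi$, and they give
\[
|\Psi(\beta-t)|=|\Phi(\omega+t)-\Phi(t)|<\Phi(\omega).
\]
The range $(\alpha,\pi]$ is covered by the symmetry $\Psi(\pi-\theta)=\Psi(\theta)$, which follows from \eqref{fold}.
\end{proof}

\begin{remark}
For $d\le1$ the balanced $\Psi$ is constant, so $d\ge2$ is necessary. For Jackson damping, Theorems~\ref{thm:sharp} and~\ref{thm:bal} give a dichotomy. If $\tau=\sqrt{ab}$, every degree $d\ge2$ separates every pair. For any other $\tau$, every sufficiently large degree fails on some pair.
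\end{remark}

Theorem~\ref{thm:bal} also allows damping factors that are far more accurate than Jackson's. For $\Lambda\ge4$, consider the Kaiser window
\[
\varpi(x)=I_0\bigl(\Lambda\sqrt{1/4-x^2}\bigr)\quad(|x|\le\tfrac12),\qquad \varpi(x)=0\quad(|x|>\tfrac12),
\]
where $I_0$ is the modified Bessel function. Its Fourier transform is known \cite{KS} to be
\[
\widehat\varpi(t)=\int\varpi(x)\cos tx\,dx=\frac{2\sin\bigl(\frac12\sqrt{t^2-\Lambda^2}\bigr)}{\sqrt{t^2-\Lambda^2}}.
\]
The exponential concentration of $\widehat\varpi$ is classical. The following corollary shows that it can be combined with separation at every degree.

\begin{corollary}\label{cor:kaiser}
Let $\tau=\sqrt{ab}$, $d\ge2$, $\Lambda\ge4$ and $\rho_j=(\varpi*\varpi)(\frac j{d+1})/(\varpi*\varpi)(0)$. For every regular pair, the eigenvalues of $P$ lie in $[0,1]$ and satisfy \eqref{balsep}. If, in addition, $(d+1)\Delta\ge\Lambda$, then
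\[
\|P_S-P\|_H\le10\,\Lambda^{3/2}e^{-\Lambda}.
\]
\end{corollary}

\begin{proof}
The factors vanish for $j>d$, and they satisfy \eqref{mono} by the argument that follows it. Thus Theorem~\ref{thm:bal} applies. By Fourier inversion, Lemma~\ref{lem:tail} applies with $f(s)$ proportional to $\widehat\varpi((d+1)s)^2$.

The substitution $u=\sqrt{t^2-\Lambda^2}$ gives
\[
\int_{|t|>\Lambda}\widehat\varpi(t)^2\,dt\le\int_{\mathbb R}\frac{4\sin^2(u/2)}{u^2}\,du=2\pi.
\]
For $|t|\le\sqrt\Lambda$, the number $v=\sqrt{\Lambda^2-t^2}$ lies in $[\Lambda-1,\Lambda]$, so
\[
\widehat\varpi(t)^2=\frac{4\sinh^2(v/2)}{v^2}\ge\frac{e^{\Lambda-1}-2}{\Lambda^2}\ge\frac{0.9\,e^{\Lambda-1}}{\Lambda^2}.
\]
Hence $\int\widehat\varpi^2\ge1.8\,e^{\Lambda-1}\Lambda^{-3/2}$. If $(d+1)\Delta\ge\Lambda$, then $2R(\Delta)\le(2\pi e/1.8)\Lambda^{3/2}e^{-\Lambda}$, and $2\pi e/1.8<10$.
\end{proof}

\subsection{The balanced GSVDsolver and its acceleration}

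The \emph{balanced CJ-FEAST GSVDsolver} is the solver of \cite{JZ} with $P$ built from $\tau=\sqrt{ab}$. Starting from $X^{(0)}\in\mathbb R^{n\times p}$, it forms $\mathcal X^{(k)}=\spn\{P^kX^{(0)}\}$ and projects $(A,B)$ onto $A\mathcal X^{(k)}$, $B\mathcal X^{(k)}$ and $\mathcal X^{(k)}$.

Balancing also turns the desired values into the largest eigenvalues of $I-S_\tau^2$. For $\tau=\sqrt{ab}$, put
\[
g_i=\sin\theta_i=\frac{2\tau\sigma_i}{\sigma_i^2+\tau^2},\qquad g_*=\sin\beta=\frac{2\sqrt{ab}}{a+b}.
\]
Then $(I-S_\tau^2)x_i=g_i^2x_i$, and $\sigma_i$ is desired if and only if $g_i\ge g_*$. Choose $\varrho>1$ and set
\[
g_0=\frac{2\sqrt{ab}}{a/\varrho+\varrho b}\in(0,g_*),
\]
so that $g_i>g_0$ if and only if $\sigma_i\in(a/\varrho,\varrho b)$. The \emph{accelerated solver} computes
\begin{equation}\label{rec}
Y_0=X^{(0)},\quad Y_1=MY_0,\quad Y_{k+1}=2MY_k-Y_{k-1},\qquad M=\frac2{g_0^2}(I-S_\tau^2)-I,
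\end{equation}
and applies the same projection with the right subspace $\spn\{Y_k\}$. Each step costs two block solves with the fixed matrix $A^TA+ab\,B^TB$. To normalize the basis, one may multiply $Y_k$ and $Y_{k-1}$ on the right by a common nonsingular matrix, which leaves all later subspaces unchanged.

The scaling does not change the sparsity structure of the linear systems. It can change the condition number of the stacked matrix by a factor of up to $\max\{\tau,1/\tau\}$, which matters if they are solved iteratively. Below we count solves and not inner iterations.

\section{A convergence analysis}\label{sec:conv}

Let $n_{gv}\le p<n$. For a given labeling of the $x_i$, partition $X=[X_p,X_{p,\perp}]$ after the $p$th column. As in \cite{JZ}, if $X_p^THX^{(0)}$ is nonsingular, the initial error is measured by
\[
E^{(0)}=X_{p,\perp}^THX^{(0)}\bigl(X_p^THX^{(0)}\bigr)^{-1}.
\]

\begin{theorem}\label{thm:upper}
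Let $(A,B)$ be regular and $\tau=\sqrt{ab}$. In each part, assume that $X_p^THX^{(0)}$ is nonsingular for the stated labeling.
\begin{enumerate}
\item[(i)] Let $d\ge2$, assume \eqref{mono}, and label so that $|\gamma_1|\ge\dots\ge|\gamma_n|$. Then the desired indices are $i\le n_{gv}$, and for these
\[
\tan\angle(x_i,\mathcal X^{(k)})_H\le\Bigl(\frac{|\gamma_{p+1}|}{\gamma_i}\Bigr)^k\|E^{(0)}\|,\qquad
\frac{|\gamma_{p+1}|}{\gamma_i}\le\frac{|\gamma_{p+1}|}{\gamma_*}<1.
\]
\item[(ii)] Label so that $g_1\ge\dots\ge g_n$. After $m=2k$ block solves, \eqref{rec} satisfies
\begin{equation}\label{up1}
\tan\angle(x_i,\spn\{Y_k\})_H\le\frac{T_m(\max\{1,g_{p+1}/g_0\})}{T_m(g_i/g_0)}\,\|E^{(0)}\|,\qquad i\le n_{gv},
\end{equation}
and the right-hand side tends to zero geometrically. If $(a/\varrho,\varrho b)$ contains at most $p$ generalized singular values, then
\begin{equation}\label{up2}
\max_{i\le n_{gv}}\tan\angle(x_i,\spn\{Y_k\})_H\le\frac{\|E^{(0)}\|}{T_m(g_*/g_0)},\qquad \frac{g_*}{g_0}=\frac{a/\varrho+\varrho b}{a+b}.
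\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We use the standard argument for subspace iteration; see \cite{Saad}. For $i\le p$, the vector $z=x_i+X_{p,\perp}E^{(0)}e_i$ belongs to $\spn\{X^{(0)}\}$. If a matrix $F$ satisfies $Fx_j=f_jx_j$ for all $j$ and $f_i\ne0$, then
\[
\tan\angle(x_i,Fz)_H\le\frac{\max_{j>p}|f_j|}{|f_i|}\,\|E^{(0)}\|.
\]
Taking $F=P^k$ and using Theorem~\ref{thm:bal} proves (i).

For (ii), take $F=T_k(M)$. Then $Y_k=FX^{(0)}$ and $f_j=T_k(2g_j^2/g_0^2-1)=T_m(g_j/g_0)$. Since $|T_m|\le1$ on $[0,1]$ and $T_m$ increases on $[1,\infty)$, we obtain \eqref{up1}. The decay is geometric because $g_i\ge g_*>\max\{g_0,g_{p+1}\}$. The last hypothesis means that $g_{p+1}\le g_0$, which gives \eqref{up2}.
\end{proof}

\begin{remark}\label{rem:ritz}
These bounds pass to the Ritz approximations as in \cite{JZ}. Let $(\hat c,\hat s,\hat u,\hat v,\hat x)$ be a Ritz approximation from a right subspace $\mathcal X$, with $\hat c\hat s\ne0$. Suppose that $c_i^2$ is at distance $\mathrm{sep}>0$ from the values $\hat c_j^2$ of all the other Ritz approximations. The proof of \cite[Theorem 4.2]{JZ} shows that $\varepsilon_i=\sin\angle(\hat x,x_i)_H$ satisfies
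\begin{gather*}
\varepsilon_i\le\sqrt{1+\mathrm{sep}^{-2}}\,\sin\angle(x_i,\mathcal X)_H,\qquad |\hat c^2-c_i^2|\le\varepsilon_i^2,\\
\sin\angle(\hat u,u_i)\le\varepsilon_i/\hat c,\qquad \sin\angle(\hat v,v_i)\le\varepsilon_i/\hat s.
\end{gather*}
Theorem~\ref{thm:upper} bounds the subspace angle in these estimates. We do not change their dependence on $\mathrm{sep}$.
\end{remark}

We next show that \eqref{up2} is optimal up to a factor $\sqrt2$. Put $\mathcal K_0=\spn\{X^{(0)}\}$ and
\begin{equation}\label{model}
\mathcal K_l=\mathcal K_{l-1}+(\xi_lA^TA+\zeta_lB^TB)^{-1}\bigl(A^TA\,\mathcal K_{l-1}+B^TB\,\mathcal K_{l-1}\bigr).
\end{equation}
We call the real parameters $\xi_l,\zeta_l$ \emph{admissible} if $\xi_lA^TA+\zeta_lB^TB$ is positive definite. One step of \eqref{model} uses one coefficient matrix and any number of right-hand sides, and it retains all earlier vectors.

For suitable parameters, $\mathcal K_m$ contains the subspace that the solver of \cite{JZ} produces with $m$ block solves, for any degree, damping and parameterized pair. The same is true of block Krylov methods for $S_\tau$, and of methods that change $\tau$ adaptively. Indefinite and complex shifts are not included.

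\begin{theorem}\label{thm:lower}
Let $0<a<b<\infty$, $\varrho>1$, $m\ge1$ and $p\ge2$. There exist a regular pair with $n=p(2m+3)$ and a matrix $X^{(0)}$ with $\|E^{(0)}\|=1$ that have the following properties. Exactly $p$ generalized singular values $\sigma_1,\dots,\sigma_p$ lie in $(a/\varrho,\varrho b)$, and all of them are desired. For every sequence of admissible parameters,
\begin{equation}\label{low}
\max_{i\le p}\tan\angle(x_i,\mathcal K_m)_H\ge\frac1{\sqrt{T_{2m}(g_*/g_0)}}>\frac1{\sqrt2\,T_m(g_*/g_0)}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\tau=\sqrt{ab}$, $S=S_\tau$ and $w=\cos\beta=\sqrt{1-g_*^2}$. The ends $b$ and $a$ correspond to the eigenvalues $w$ and $-w$ of $S$.

\emph{Step 1: an interpolation inequality.} Define
\[
t_k=\sqrt{1-g_0^2\cos^2\frac{k\pi}{2m}},\qquad k=0,\dots,m,
\]
so that $0<w<t_0<\dots<t_m=1$. Let $\ell_0,\dots,\ell_m$ be the Lagrange basis for the nodes $t_k^2$. Since $w^2$ lies to the left of all nodes, $\ell_k(w^2)$ has the sign $(-1)^k$. The polynomial $u\mapsto T_m(2(1-u)/g_0^2-1)$ takes the value $(-1)^k$ at $t_k^2$. Interpolating it gives
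\[
\Gamma:=\sum_{k=0}^m|\ell_k(w^2)|=T_{2m}(g_*/g_0).
\]
For a polynomial $f$ of degree at most $2m$, write $f(y)=f_0(y^2)+yf_1(y^2)$. Interpolating $f_0$ and $f_1$ gives
\[
f(w)=\sum_{k=0}^m\ell_k(w^2)\Bigl(\frac{t_k+w}{2t_k}f(t_k)+\frac{t_k-w}{2t_k}f(-t_k)\Bigr).
\]
On $\mathcal T=\{\pm t_0,\dots,\pm t_m\}$, define the weights
\[
\nu(\pm t_k)=\frac{|\ell_k(w^2)|}{\Gamma}\cdot\frac{t_k\pm w}{2t_k}.
\]
They are positive and add up to one, and
\begin{equation}\label{interp}
|f(w)|\le\Gamma\sum_{y\in\mathcal T}\nu(y)|f(y)|,\qquad \deg f\le2m.
\end{equation}

\emph{Step 2: the pair.} Take a diagonal pair with $H=I$ that consists of $p$ blocks of order $2m+3$. Give each block a sign $\epsilon\in\{+1,-1\}$, and use both signs at least once. In a block of sign $\epsilon$, let $S$ have the diagonal entries $\epsilon w$ and $\epsilon y$, $y\in\mathcal T$. Let $X^{(0)}$ have one column for each block. This column is supported on its block and has the corresponding entries $1$ and $\sqrt{\nu(y)}$.

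The entries $\pm w$ are desired, and all other entries have $g_j\le g_0$. Moreover, $X_p^THX^{(0)}=I$, and $E^{(0)}$ has orthonormal columns. Thus $\|E^{(0)}\|=1$.

\emph{Step 3: the form of $\mathcal K_m$.} Since $\pm1\in\mathcal T$, both $A$ and $B$ are singular. Admissibility therefore forces $\xi_l,\zeta_l>0$. With $H_\tau=A^TA+\tau^2B^TB$, we have
\[
A^TA=\tfrac12H_\tau(I+S),\qquad \tau^2B^TB=\tfrac12H_\tau(I-S).
\]
Hence $\xi_lA^TA+\zeta_lB^TB$ is a positive multiple of $H_\tau(I-\lambda_lS)$ for some $|\lambda_l|<1$. Induction on \eqref{model} gives
\begin{equation}\label{rat}
\mathcal K_m\subset q(S)^{-1}\sum_{j=0}^mS^j\mathcal K_0,\qquad q(y)=\prod_{l=1}^m(1-\lambda_ly).
\end{equation}

\emph{Step 4: both ends cannot be approximated well.} Let $x_+$ and $x_-$ be the desired vectors of a block of sign $+1$ and of a block of sign $-1$. Take any $z_\pm\in\mathcal K_m$ with $x_\pm^Tz_\pm=1$. By \eqref{rat}, the restriction of $z_\pm$ to the block of $x_\pm$ is $r_\pm(S)$ times the initial column of that block. Here $r_\pm=f_\pm/q$, $\deg f_\pm\le m$ and $r_\pm(\pm w)=1$. Consequently,
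\begin{equation}\label{tan}
\tan^2\angle(x_\pm,z_\pm)\ge\sum_{y\in\mathcal T}\nu(y)\,r_\pm(\pm y)^2.
\end{equation}

The product $r_+(y)r_-(-y)$ has the numerator $f(y)=f_+(y)f_-(-y)$, of degree at most $2m$, and the denominator
\[
Q(y)=q(y)q(-y)=\prod_{l=1}^m(1-\lambda_l^2y^2).
\]
For $y\in\mathcal T$ we have $w<|y|\le1$, so $0<Q(y)\le Q(w)$, whatever the $\lambda_l$ are. By \eqref{interp}, the Cauchy--Schwarz inequality and \eqref{tan},
\[
1=\frac{|f(w)|}{Q(w)}\le\Gamma\sum_{y\in\mathcal T}\nu(y)\frac{|f(y)|}{Q(y)}
=\Gamma\sum_{y\in\mathcal T}\nu(y)\,|r_+(y)r_-(-y)|
\le\Gamma\tan\angle(x_+,z_+)\tan\angle(x_-,z_-).
\]
Minimizing over $z_+$ and $z_-$ proves the first inequality in \eqref{low}. The second follows from $T_{2m}=2T_m^2-1$.
\end{proof}

\begin{remark}
The pair in Theorem~\ref{thm:lower} is fixed before the parameters are chosen, so the bound covers adaptive choices. It also covers every way of extracting vectors from $\mathcal K_m$. In the worst case, therefore, keeping all vectors and using a new coefficient matrix at every step gains at most a factor $\sqrt2$ over \eqref{rec}. On particular pairs, other methods can be faster.
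\end{remark}

\begin{remark}
We compare \eqref{up2} with the convergence factor of \cite{JZ}. Use Jackson damping with any $\tau$ and $N\ge8/L$, and let $0<\delta\le L/2$. Then
\begin{equation}\label{slow}
\max_{0\le\theta\le\beta-\delta}\Psi(\theta)\ge e^{-24N\delta}\,\Psi(\beta).
\end{equation}
Indeed, $\Psi(\beta)\ge\frac12-R(L)>\frac14$ by \eqref{J1}. If $N\delta\le\frac14$, then \eqref{bern} gives
\[
\Psi(\beta-\delta)\ge(1-2N\delta)\Psi(\beta)\ge e^{-4N\delta}\Psi(\beta).
\]
If $N\delta>\frac14$, apply \eqref{J3} with $t=\max\{\delta,4/N\}$. Here $\Psi(\beta)\le1$, and $2\pi(Nt)^3\le e^{24N\delta}$ because $128\pi<e^6$. This proves \eqref{slow}.

Consider pairs whose undesired angles are at distance at least $\delta$ from $[\beta,\alpha]$. By \eqref{slow}, the factor $\gamma_{p+1}/\gamma_{n_{gv}}$ can be as large as $e^{-24N\delta}$. One iteration costs $d\ge N/2$ block solves. Reducing the bound of \cite{JZ} by a factor $\varepsilon$ can thus take at least $\ln(1/\varepsilon)/(48\delta)$ block solves. For the finitely many degrees with $N<8/L$, the order $\delta^{-1}$ follows from \eqref{bern} and $\Psi(\beta)>0$.

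For the accelerated solver with $g_0=\sin(\beta-\delta)$, bound \eqref{up2} needs at most
\[
2+\frac{\ln(2/\varepsilon)}{\arccosh(g_*/g_0)}
\]
block solves, and $\arccosh(g_*/g_0)\sim\sqrt{2\delta\cot\beta}$ as $\delta\to0$.
\end{remark}

\section{Conclusions}\label{sec:end}

We have shown that the CJ approximate spectral projector has error of order $(d\Delta)^{-3}$. For a fixed interval and an unbalanced scaling, the degree that guarantees dominance of the desired components has the exact order $\Delta^{-1/4}$. Scaling $B$ by $\sqrt{ab}$ removes this condition: every degree $d\ge2$ and all positive nonincreasing damping factors give dominance for every regular pair.

The same scaling leads to a three-term recurrence with one coefficient matrix. When the enlarged interval contains at most $p$ generalized singular values and $p\ge2$, its worst-case subspace error is optimal within a factor $\sqrt2$ among the methods \eqref{model}. The analysis assumes exact solves and exact arithmetic, and we report no numerical experiments. The effect of the scaling on iterative inner solves and the finite precision behavior of \eqref{rec} remain to be studied.

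\end{document}
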